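# Fragmentation is Efficiently Learnable Whenever It is Efficiently Expressible

Claude

*Autonomous unpublished manuscript*

## Abstract

*Fragment classification* is the task of learning to identify the dynamically disconnected subspace that contains a given quantum state. Mints and Anschuetz gave trainability guarantees for this task under the full eigenstate thermalization hypothesis, and conjectured that it is classically hard. We remove the hypothesis and prove the hardness, assuming $\mathsf{BQP}\neq\mathsf{BPP}$. For every system whose relevant subspaces have polynomial dimension, we find in polynomial time a quantum neural network whose error is within $\epsilon$ of the best network of the same depth built from the system's generators, with any number of ancillas. Networks of polynomial depth solve the task for all Schur bases exactly when one spectral gap is at least inverse polynomial. In that case perturbed gradient descent on a simple ansatz also succeeds, from every initialization. We prove the gap bound for the Temperley–Lieb chain and for a $\mathsf{BQP}$-hard family. With no condition beyond polynomial dimension, the task is $\mathsf{NP}$-hard under randomized reductions.

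## 1 Introduction

A quantum neural network (QNN) offers an advantage only if it can be trained efficiently and cannot be replaced by a classical computation. These demands are hard to meet together. Generic loss landscapes have barren plateaus (McClean et al., 2018) and poor local minima (Anschuetz & Kiani, 2022), and training is $\mathsf{NP}$-hard in the worst case (Bittel & Kliesch, 2021). A known symmetry can improve the landscape (Schatzki et al., 2024), but often allows classical simulation as well (Cerezo et al., 2025). General guarantees of global optimality rely on additional assumptions, such as a randomized overparameterized ansatz (You et al., 2022), local surjectivity (Wiedmann et al., 2025), or a constant number of parameters (Sakos et al., 2026).

Mints & Anschuetz (2025) proposed fragment classification as a task in which the symmetry is large but unknown. They assume that every Krylov subspace has growing dimension and obeys the full eigenstate thermalization hypothesis (ETH). They obtain an inverse-polynomial second moment for an asymptotic approximation of the gradient, and give a Kac–Rice argument against spurious local minima. These results bound neither the value of the global minimum nor the time needed to reach it, and classical hardness is left as a conjecture. We know of no later work that settles these questions.

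Our main result, Theorem 1, is a polynomial-time algorithm that optimizes globally over *all* networks of a given depth built from the generators. It assumes nothing about the dynamics beyond polynomial Krylov dimension. In particular, whenever some polynomial-size instance of the Mints–Anschuetz ansatz classifies the data, our algorithm finds a classifier. We then characterize the systems for which efficient networks exist, prove convergence of gradient-based training on all of them, and establish classical hardness.

Section 2 sets up the problem. Section 3 gives the constructions, the training guarantees and the hardness results. Section 4 treats the Temperley–Lieb chain, and Section 5 concludes. Proofs are in Appendices A and B.

## 2 Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator (or vector), Hilbert–Schmidt and trace norms. Throughout, $\epsilon,\delta\in(0,1)$.

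### 2.1 Fragmentation and the Schur Basis

A system of size $L$ is specified by polynomially many Hermitian generators, each acting on a constant number of sites of constant dimension. Replacing each generator by its spectral projectors does not change the unital algebra $\mathcal A$ that they generate. We therefore take the generators to be local projectors $P_1,\dots,P_m$.

As in Moudgalya & Motrunich (2022), the Hilbert space decomposes into sectors $\mathcal H_\lambda^{(\mathcal A)}\otimes\mathcal H_\lambda^{(\mathcal C)}$. The algebra acts irreducibly on the *Krylov subspace* $\mathcal H_\lambda^{(\mathcal A)}$, of dimension $N_\lambda$, and trivially on the multiplicity space $\mathcal H_\lambda^{(\mathcal C)}$. Different $\lambda$ give inequivalent representations. We restrict to

$$\mathcal H'=\bigoplus_{\lambda=1}^{\Lambda'}\mathcal H_\lambda^{(\mathcal A)}\otimes\mathcal H_\lambda^{(\mathcal C)},\qquad 2\le N:=\sum_{\lambda=1}^{\Lambda'}N_\lambda=\operatorname{poly}(L).$$

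The multiplicities may be exponential. A *Schur basis* $|\lambda,q_\lambda,p_\lambda\rangle$ is obtained by choosing an orthonormal basis of each tensor factor. The learner knows neither the decomposition nor the basis.

### 2.2 The Classification Task

**Definition 1** (Fragment classification; Mints & Anschuetz, 2025). The learner receives the generators and copies of $M$ labeled Schur basis states, with distinct pairs $(\lambda,q_\lambda)$ indexed by $x\in[M]$. In time $\operatorname{poly}(L,1/\epsilon)$ it must output a circuit that, for each of these pairs and *every* $p_\lambda$, returns the label of $|\lambda,q_\lambda,p_\lambda\rangle$ with probability at least $1-\epsilon$.

In the original formulation the label register is the only ancilla. We allow logarithmically many further ancillary qubits, and we allow the learner to fail with probability $\delta$.

Theorem 1 also covers classes given by arbitrary mixed states. Let $\psi_x$ be a purification of the state of class $x$, and put

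$$\mathcal K_x=\mathcal A\psi_x,\qquad d_x=\dim\mathcal K_x .$$

The purifying register is never accessed. The learner is given a bound $D\ge\sum_x d_x$. For Schur basis states $d_x=N_\lambda$, so $D=MN$ suffices. For arbitrary states on $\mathcal H'$ we have $d_x\le\sum_\lambda N_\lambda^2$, so $D=MN^2$ suffices.

### 2.3 Variational Quantum Algorithms

Let $s=1+\max(m,M)$. For $0\le j<s$, put $R_j=I-2P_j$ if $1\le j\le m$, and $R_j=I$ otherwise.

**Definition 2** (Network). A network of *depth* $T$ and *width* $r$ is a circuit

$$U=V_T\,S\,V_{T-1}\cdots S\,V_0,\qquad S=\sum_{j=0}^{s-1}R_j\otimes|j\rangle\langle j|\otimes I_r ,$$

where the $V_t$ are arbitrary unitaries on an ancilla $\mathbb C^s\otimes\mathbb C^r$, initialized to $|0\rangle$. The output is obtained by measuring the index register $\mathbb C^s$.

A network compiles into $\operatorname{poly}(s,r,T)$ gates. The definition captures circuits that touch the system only through its generators. Indeed, for any Hermitian ancilla operator $K$, the gate $e^{iP_j\otimes K}$ takes two layers: use a controlled $R_j$ to record the eigenvalue of $P_j$ in a spare qubit, apply $e^{iK}$ conditionally, and erase the record.

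The Mints–Anschuetz ansatz is a product of evolutions under sums of such terms. By Trotterization, any instance with polynomially bounded length, couplings and times is within $\epsilon$ of a network of depth $\operatorname{poly}(L,1/\epsilon)$.

Let $\pi_U(y|x)$ be the probability of output $y$ on class $x$. The loss and the worst-class error are

$$\ell(U)=-\frac1M\sum_x\pi_U(x|x),\qquad \operatorname{err}(U)=\max_x\big(1-\pi_U(x|x)\big)\le M\big(1+\ell(U)\big).$$

### 2.4 Trainability Conditions

Let $\operatorname{opt}_T$ be the infimum of $\operatorname{err}(U)$ over depth-$T$ networks of all widths. It is nonincreasing in $T$. We consider two conditions.

1. **Efficient expressibility.** For every $\epsilon$, some $T=\operatorname{poly}(L,1/\epsilon)$ has $\operatorname{opt}_T\le\epsilon$. This is necessary for any efficient learner that outputs a network.

2. **An inverse-polynomial gap.** Let $\mathcal V=\bigoplus_{\lambda\le\Lambda'}\mathcal H_\lambda^{(\mathcal A)}$, with sector projectors $\Pi_\lambda$. By Schur's lemma, the operators on $\mathcal V$ that commute with all $P_j$ form the space $\mathcal Z=\operatorname{span}\{\Pi_\lambda\}$. Define
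$$\Delta=\min\Big\{\frac1m\sum_{j=1}^m\|[P_j,X]\|_2^2\;:\;X\in\operatorname{End}(\mathcal V),\ X\perp\mathcal Z,\ \|X\|_2=1\Big\}.$$
The condition is $\Delta\ge1/\operatorname{poly}(L)$. Up to normalization, $\Delta$ is the gap of the super-Hamiltonian of Moudgalya & Motrunich (2024), restricted to the chosen sectors.

## 3 Main Results

### 3.1 The QNN Ansatz Construction

We use two architectures. The *full ansatz* is a network of width $D$ in which all of $V_0,\dots,V_T$ are trained.

In the *random-word ansatz*, only the last layer is trained. Draw $p$ independent words $g_1,\dots,g_p$, each a product of $T$ independent letters. A letter is $I$ with probability $1/2$ and is otherwise uniform in $\{R_1,\dots,R_m\}$. The fixed part of the ansatz is the depth-$T$ map

$$\psi\mapsto p^{-1/2}\sum_{k=1}^p g_k\psi\otimes|k\rangle .$$

The trainable part is an isometry on the word register,

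$$W=\sum_{y=1}^M|y\rangle\otimes W_y,\qquad W_y\in\mathbb C^{(p+1)\times p},\qquad \sum_yW_y^\dagger W_y=I .$$

If $\sigma_x$ is the reduced state of the word register on class $x$, then

$$\ell(W)=-\frac1M\sum_x\operatorname{Tr}(W_x\sigma_xW_x^\dagger).\tag{1}$$

This adapts generalized phase estimation (Bacon et al., 2006), with random words in place of the group and a learned layer in place of its Fourier transform. We move on the manifold of isometries by the retraction $\operatorname{Retr}_W(Z)=(W+Z)(I+Z^\dagger Z)^{-1/2}$, defined for tangent vectors $Z$, that is, for $W^\dagger Z+Z^\dagger W=0$.

### 3.2 Efficient Trainability

We begin with generalization, which works as in Mints & Anschuetz (2025).

**Proposition 1.** *The output distribution of a network on $|\lambda,q_\lambda,p_\lambda\rangle$ does not depend on $p_\lambda$.*

*Proof.* Every ancilla matrix element of $U$ lies in $\mathcal A$. Hence so does every element of the induced measurement on the system, and $\mathcal A$ acts trivially on the multiplicity spaces. ∎

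It therefore suffices to make $\operatorname{err}(U)$ small. We will learn a small classical model of each class and optimize over the models. We cannot simply reconstruct $\mathcal K_x$, since some of its directions may be reachable only with exponentially small amplitude. Instead, we search for a network that escapes the part of $\mathcal K_x$ modeled so far, and use that network to enlarge the model. This follows the explore-or-exploit strategy of Kearns & Singh (2002), with progress measured by a determinant as in linear bandits (Abbasi-Yadkori et al., 2011).

Fix a class and drop the subscript $x$. A network produces the states

$$\psi_0=\psi\otimes|0\rangle,\qquad\psi_{t+1}=SV_t\psi_t .$$

A *probe* is a vector $(I\otimes\langle c|)\psi_t\in\mathcal K$, where the network has width $D$, $0\le t\le T$, and $|c\rangle$ is an ancilla basis state.

A *model* consists of a vector $a$ and square matrices $A_0,\dots,A_{s-1}$, all of norm at most $1$. Substituting them for $\psi$ and the $R_j$ gives subnormalized states $\phi_t$ and predictions $\hat\pi_U$, $\widehat{\operatorname{err}}(U)$ and $\hat\ell(U)$. We also put $\widehat{\operatorname{leak}}(U)=1-\|\phi_T\|^2$.

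The first lemma is a finite-precision form of the semidefinite description of query algorithms (Barnum et al., 2003; Barnum, 2007; Yolcu, 2022).

**Lemma 1.** *Suppose we are given models of total dimension at most $D$. Let $f$ be $\widehat{\operatorname{err}}$, $\hat\ell$, or $-\widehat{\operatorname{leak}}$ for one class. In classical time $\operatorname{poly}(s,D,T,1/\nu)$ one can find a network of depth $T$ and width $D$ at which $f$ is within $\nu$ of its infimum over depth-$T$ networks of all widths.*

The second lemma turns probes into a model. It needs no lower bound on the eigenvalues of their Gram matrix.

**Lemma 2.** *Let the columns of $B$ be $k$ probes, the first being $\psi$, and let $\Sigma=BB^\dagger$. Let $0<\gamma\le1$ and $0<u\le1/2$. In quantum time $\operatorname{poly}(L,s,D,T,k,1/\gamma,1/u,\log(1/\delta))$ one can compute a model such that, with probability at least $1-\delta$, some isometry $F$ into $\mathcal K$ satisfies*

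$$\|a-F^\dagger\psi\|\le8u,\qquad\max_j\|A_j-F^\dagger R_jF\|\le8u,\qquad I-FF^\dagger\preceq3\gamma(\Sigma+\gamma I)^{-1}\ \text{ on }\mathcal K .$$

The third lemma says that small leakage implies accuracy, while large leakage yields new probes.

**Lemma 3.** *Let $Q$ be a projector on $\mathcal K$ and let $\tau=T+1$. For a network $U$, define $\chi_0=(I-Q)\psi_0$, $\chi_{t+1}=(I-Q)SV_t\chi_t$ and $\operatorname{leak}(U)=1-\|\chi_T\|^2$. Then*

$$\|\psi_T-\chi_T\|^2\le\tau\operatorname{leak}(U),\qquad\sum_{t=0}^T\|Q\psi_t\|^2\ge\frac{\operatorname{leak}(U)^2}{4\tau}.$$

Together these give our main result.

**Theorem 1** (Global optimization without ETH). *There is a quantum algorithm with the following guarantee, for all generators, all class states and all $T\ge1$. It runs in time $\operatorname{poly}(L,m,D,T,1/\epsilon,\log(1/\delta))$ and uses one training copy at a time. With probability at least $1-\delta$, it outputs a network $U$ of depth $T$, on $O(\log(mD+1))$ ancillary qubits, with*

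$$\operatorname{err}(U)\le\operatorname{opt}_T+\epsilon .$$

*The same holds with $\ell$ and its infimum in place of $\operatorname{err}$ and $\operatorname{opt}_T$.*

**Corollary 1.** *Fragment classification is solvable in polynomial time on every efficiently expressible family of datasets. The required depth need not be known.*

We next show that under the gap condition, gradient-based training suffices. Part (2) below uses the rank-deficiency argument of Burer & Monteiro (2005).

**Theorem 2** (Gradient-based training). *Take any dataset of Schur basis states, and the random-word ansatz with $p=\lceil2D^2/(\epsilon\delta)\rceil$ and $T\ge(\ln p)/(2\Delta)$. Let $\ell_*=\min_W\ell(W)$.*

1. *With probability at least $1-\delta$ over the words, some $W$ has error at most $\epsilon$. In particular, $\ell_*\le-1+\epsilon$ on this event.*
2. *For every choice of words and every $W$, the Hessian of $\ell\circ\operatorname{Retr}_W$ at $0$ has an eigenvalue at most $-2(\ell(W)-\ell_*)/p$. Hence every local minimum is global.*
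3. *From any initial $W$, perturbed Riemannian gradient descent reaches loss at most $\ell_*+\epsilon$ in $\tilde O(p^4/\epsilon^4)$ steps, with probability at least $1-\delta$. All gradients are computed from $\operatorname{poly}(M,p,1/\epsilon,\log(1/\delta))$ measurements.*

The trained network has error at most $2M\epsilon$, so rescaling $\epsilon$ meets Definition 1. An adversary argument in the style of Ambainis (2002) shows that the gap is also necessary.

**Proposition 2.** *In every system, some Schur basis contains two states with different $(\lambda,q_\lambda)$ such that any network classifying them with error at most $1/64$ has depth at least $1/(8\sqrt{mN\Delta})$.*

**Corollary 2.** *For a family of systems with $N=\operatorname{poly}(L)$, the following are equivalent:*

1. *$\Delta\ge1/\operatorname{poly}(L)$.*
2. *Gradient-based training of the random-word ansatz solves fragment classification in polynomial time for all datasets from all Schur bases.*
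3. *For some $T=\operatorname{poly}(L)$, all such datasets have $\operatorname{opt}_T\le1/100$.*

Here (1) implies (2) by Theorem 2, (2) trivially implies (3), and (3) implies (1) by Proposition 2. Thus any hypothesis under which the Mints–Anschuetz ansatz succeeds for all Schur bases must imply the gap condition.

### 3.3 Classical Hardness

The hardness results use a circuit-to-Hamiltonian clock (Kitaev et al., 2002), a device also used for a different learning separation by Bandyopadhyay et al. (2026). In the next theorem all inputs are computational basis states, so a classical algorithm can be given complete descriptions of them.

**Theorem 3** (Classical hardness). *For every language $\mathcal L\in\mathsf{BQP}$ and every $n$, one can construct in time $\operatorname{poly}(n)$ a system of $5$-local generators on $L=\operatorname{poly}(n)$ qubits with the following properties.*

1. *The space $\mathcal H'$ has two sectors, each of dimension at most $L$ and multiplicity at least $2^{L/2-1}$, and $\Delta=\Omega(L^{-5})$.*
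2. *The dataset consists of two computational basis states, which are exact Schur basis states.*
3. *Each $z\in\{0,1\}^n$, padded with fixed bits, gives a computational basis state within distance $2^{-n}$ of a Schur basis state whose label is $\mathcal L(z)$.*

*Consequently, Theorems 1 and 2 learn to classify these inputs in polynomial time. A polynomial-time classical learner and classifier for them would imply $\mathsf{BQP}=\mathsf{BPP}$. Polynomial-size classical classifiers, however they are trained, would imply $\mathsf{BQP}\subseteq\mathsf{P/poly}$.*

The last statement covers classical algorithms with an initial phase of quantum data acquisition. Our proof of Theorem 1 does produce a classical surrogate for the training loss, in line with Cerezo et al. (2025). The hard step for a classical computer is to classify a new state.

Finally, polynomial dimension alone is not enough, even for circuits that do not respect the symmetry.

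**Theorem 4.** *Suppose a polynomial-time quantum learner, allowed to output arbitrary circuits, solves fragment classification for all $5$-local systems in which $\mathcal H'$ has two sectors of dimension at most $2L$. Then $\mathsf{NP}\subseteq\mathsf{BQP}$.*

## 4 Applications

The Temperley–Lieb chain has $L$ sites of dimension $d\ge2$. Its generator $P_i$ projects sites $i,i+1$ onto the maximally entangled state $|\Phi^+\rangle$. The sectors are indexed by the number $k\le L/2$ of dimers and have dimension $\binom Lk-\binom L{k-1}$, which is polynomial exactly when $k$ is bounded. For $d\ge3$ these small sectors have exponential multiplicity (Moudgalya & Motrunich, 2022). Mints and Anschuetz tested their ansatz numerically on this model, with $d=2$ and $L\le6$. We obtain an unconditional guarantee at all sizes.

**Theorem 5.** *For $L\ge2$ and the sectors with at most $K\ge1$ dimers,*

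$$\Delta\ge\frac1{16d^2L^{6K+3}} .$$

*Hence for fixed $d$ and $K$, fragment classification is solvable in polynomial time in every Schur basis, by either training method.*

Theorem 1 also applies to experiments that supply only the label $\lambda$. Suppose the examples of class $\lambda$ are independent draws from an arbitrary distribution on that sector, such as states evolved for random times. Each example is then a copy of the average state.

Under the gap condition, this task is efficiently expressible. Take a network with error $\epsilon/N$ on all $N$ pairs $(\lambda,q_\lambda)$, and let it report only $\lambda$. On $\mathcal H_\lambda^{(\mathcal A)}$, the measurement operator for a wrong answer has trace at most $\epsilon$, so the error is at most $\epsilon$ on every state of the sector. Theorem 1 therefore learns a classifier with expected error at most $2\epsilon$ on fresh examples. No Schur basis states need to be prepared.

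## 5 Conclusion

When the Krylov subspaces have polynomial dimension, the existence of an efficient network is enough for one to be found efficiently. A single spectral gap determines whether such networks exist for every Schur basis, and the learned classifier can be $\mathsf{BQP}$-hard to evaluate.

Our results have three limitations. The polynomial exponents are large. The gradient guarantee concerns the random-word ansatz, and we make no claim about gradient descent on the original one. The hard instances are engineered clock models, and hardness for a naturally occurring fragmented chain remains open.

## A Formal Proofs of the Main Results

Tensor factors of the identity are omitted. Matrix decompositions and gate synthesis are needed only to inverse-polynomial accuracy, and as usual we suppress their rounding errors.

### Proof of Lemma 1

Take the direct sum of the models. Call its space $\mathcal E$ and its data $a,A_j$, and let $J_x$ project onto the summand of class $x$. Consider positive semidefinite matrices $\rho_{t,j}$ on $\mathcal E$, for $0\le t\le T$ and $0\le j<s$, subject to

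$$\sum_j\rho_{t,j}=\rho_t,\qquad\text{where}\quad\rho_0=aa^\dagger,\quad\rho_{t+1}=\sum_jA_j\rho_{t,j}A_j^\dagger .\tag{2}$$

A network of any width gives a solution: let $\rho_{t,j}$ be the reduced state on $\mathcal E$ of the component of $V_t\phi_t$ with index $j$. For this solution, $\hat\pi_U(y|x)=\operatorname{Tr}(J_x\rho_{T,y})$.

Each objective $f$ is a convex, $s$-Lipschitz function of these numbers in the maximum norm. Also, (2) bounds every trace by $M$. Thus, in time polynomial in the size of the program and $1/\beta$, we can find positive semidefinite matrices that satisfy each equation in (2) to trace-norm error $\beta$, with objective at most $\beta$ above the optimum (Grötschel et al., 1988).

We now round these matrices to a network. Let $w_{t,j}\in\mathcal E\otimes\mathbb C^D$ purify $\rho_{t,j}$, and set

$$\eta_t=\sum_jw_{t,j}\otimes|j\rangle,\qquad\theta_0=a\otimes|0\rangle,\qquad\theta_{t+1}=\sum_jA_jw_{t,j}\otimes|j\rangle .$$

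Then $\theta_t$ purifies $\rho_t$, and $\eta_t$ purifies $\rho_t'=\sum_j\rho_{t,j}$. Two purifications of the same operator differ by an ancilla unitary. Moreover, $\|\sqrt{\rho_t}-\sqrt{\rho_t'}\|_2^2\le\|\rho_t-\rho_t'\|_1\le\beta$ (Powers & Størmer, 1970). Hence some ancilla unitary $V_t$ satisfies $\|V_t\theta_t-\eta_t\|\le\sqrt\beta$. The best such unitary is found by a singular value decomposition.

Since the $A_j$ are contractions, induction shows that this network has $\|\phi_t-\theta_t\|\le t\sqrt\beta$. Therefore $\|V_T\phi_T-\eta_T\|\le(T+1)\sqrt\beta$. Take $\sqrt\beta=\nu/(6s(T+1))$, assuming without loss of generality that $\nu\le1$. Each $\hat\pi_U(y|x)$ is then within $\nu/(2s)$ of $\operatorname{Tr}(J_x\rho_{T,y})$. The total excess in $f$ is at most $\nu/2+\beta\le\nu$. ∎

### Proof of Lemma 2

*Estimation.* Put $G_j=B^\dagger R_jB$. An entry of $G_j$ has the form $\langle b|R_j|b'\rangle$, with $b=\langle c|\psi_t\rangle$ and $b'=\langle c'|\psi'_{t'}\rangle$ coming from two known networks.

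To estimate it, take one training copy and a control qubit in $|+\rangle$. On control $0$, run $t$ layers of the first network and swap the ancilla basis states $c$ and $0$. On control $1$, run $t'$ layers of the second network, swap $c'$ and $0$, and apply $R_j$. The Pauli $X$ and $Y$ operators of the control, tensored with $|0\rangle\langle0|$ on the ancilla, have expectations equal to the real and imaginary parts of the entry.

By Hoeffding's inequality, polynomially many runs give Hermitian matrices with $\|\hat G_j-G_j\|\le u\gamma$ for all $j$, with probability at least $1-\delta$.

*The model.* Let the columns of $Z$ be orthonormal eigenvectors of $\hat G_0$ spanning its eigenspaces with eigenvalue at least $\gamma$. Let $\Theta$ be the diagonal matrix of these eigenvalues. Put $C=Z\Theta^{-1/2}$ and $\tilde F=BC$. Then $\|C\|^2\le1/\gamma$ and $C^\dagger\hat G_0C=I$, so $\|\tilde F^\dagger\tilde F-I\|\le u$. The polar factor $F$ of $\tilde F$ is therefore an isometry onto the range of $BZ$, with $\|F-\tilde F\|\le u$ and $\|\tilde F\|\le3/2$. With $e_1$ the first coordinate vector, it follows that

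$$\|C^\dagger\hat G_jC-F^\dagger R_jF\|\le u+\tfrac52u\le4u,\qquad\|C^\dagger\hat G_0e_1-F^\dagger\psi\|\le2u .$$

Define $A_j$ and $a$ to be $C^\dagger\hat G_jC$ and $C^\dagger\hat G_0e_1$, each rescaled to norm $1$ if its norm exceeds $1$. Rescaling at most doubles the errors.

*The operator inequality.* Let $Q=I-FF^\dagger$. Since $QBZ=0$,

$$\|QB\|^2\le\|B(I-ZZ^\dagger)\|^2\le\gamma+u\gamma\le2\gamma .$$

Hence $\|Q(\Sigma+\gamma I)^{1/2}\|^2\le3\gamma$, which is equivalent to $Q\preceq3\gamma(\Sigma+\gamma I)^{-1}$. ∎

### Proof of Lemma 3

Let $\omega_t$ be the component removed by the projection at time $t$. By Pythagoras, $\sum_{t=0}^T\|\omega_t\|^2=\operatorname{leak}(U)$. The vector $\psi_T-\chi_T$ is a sum of unitary images of the $\omega_t$, so Cauchy–Schwarz gives the first bound.

For the second, we have $\psi_0-\chi_0=Q\psi_0$ and

$$\psi_t-\chi_t=Q\psi_t+(I-Q)SV_{t-1}(\psi_{t-1}-\chi_{t-1}).$$

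Thus

$$\operatorname{leak}(U)\le2(1-\|\chi_T\|)\le2\|\psi_T-\chi_T\|\le2\sum_t\|Q\psi_t\|,$$

and Cauchy–Schwarz finishes the proof. ∎

### Proof of Theorem 1

Set

$$\tau=T+1,\qquad\alpha=\frac{\epsilon^2}{324\tau},\qquad\gamma=\frac{\alpha^2}{12\tau},\qquad u=\frac{\alpha}{16\tau}.$$

*The algorithm.* For each class, start with the single probe $\psi$ and repeat the following round.

1. Build a model from the current probes, using Lemma 2.
2. Using Lemma 1, find a width-$D$ network $U$ that maximizes $\widehat{\operatorname{leak}}$ to within $\alpha$.
3. If $\widehat{\operatorname{leak}}(U)<2\alpha$, stop and keep the model. Otherwise, append all $\tau sD$ probes of $U$ to the list.

When all classes have stopped, minimize $\widehat{\operatorname{err}}$ (or $\hat\ell$) to within $\epsilon/3$ by Lemma 1, and output the resulting network.

Assume for now that every call to Lemma 2 succeeds. The model of class $x$ embeds isometrically in $\mathcal K_x$, so the models have total dimension at most $D$, as Lemma 1 requires.

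*Comparing the model with the projected evolution.* In a given round, apply Lemma 3 with $Q=I-FF^\dagger$. The vectors $F^\dagger\chi_t$ are exactly the states of the model $(F^\dagger\psi,F^\dagger R_jF)$. All maps involved are contractions, so errors add over the initial state and the $T$ layers. For every network of every width, this gives

$$\|F\phi_T-\chi_T\|\le8u\tau=\alpha/2,\qquad|\widehat{\operatorname{leak}}(U)-\operatorname{leak}(U)|\le\alpha .\tag{3}$$

*Termination.* Suppose a round does not stop. Then $\operatorname{leak}(U)\ge\alpha$ by (3). The new probes increase $\Sigma$ by

$$\Sigma_+=\sum_{t=0}^T\operatorname{Tr}_{\rm anc}|\psi_t\rangle\langle\psi_t| .$$

By Lemmas 2 and 3,

$$\operatorname{Tr}\big[(\Sigma+\gamma I)^{-1}\Sigma_+\big]\ge\frac{\operatorname{Tr}(Q\Sigma_+)}{3\gamma}\ge\frac{\alpha^2}{12\tau\gamma}=1 .$$

Since $\det(I+Y)\ge1+\operatorname{Tr}Y$ for $Y\succeq0$, the determinant of $I+\Sigma/\gamma$ on $\mathcal K$ at least doubles. After $h$ such rounds, $\operatorname{Tr}\Sigma=1+h\tau$. Hence

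$$2^h\le\big(1+(1+h\tau)/\gamma\big)^D ,$$

which forces $h\le h_{\max}=O(D\log(2DT/\epsilon))$.

We give each call to Lemma 2 failure probability $\delta/(M(h_{\max}+1))$, and abort if the bound on rounds or on model dimension is exceeded. All calls then succeed with probability at least $1-\delta$. Each list has at most $1+h_{\max}\tau sD$ probes, and $M\le D$, so the running time is as claimed.

*Accuracy.* When a class stops, every network has $\widehat{\operatorname{leak}}<3\alpha$, and so $\operatorname{leak}<4\alpha$. By Lemma 3 and (3),

$$\|\psi_T-F\phi_T\|\le2\sqrt{\tau\alpha}+\alpha/2\le3\sqrt{\tau\alpha}=\epsilon/6 .$$

The isometry $F$ commutes with all ancilla operations. Hence $|\pi_U(y|x)-\hat\pi_U(y|x)|\le\epsilon/3$ for all $x$, all $y$ and all depth-$T$ networks $U$. The true and modeled objectives therefore differ by at most $\epsilon/3$ everywhere. A network that is $\epsilon/3$-optimal for the models is thus $\epsilon$-optimal for the true objective. ∎

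### Proof of Corollary 1

Run Theorem 1 with accuracy $\epsilon/4$ for $T=1,2,4,\dots$. After each run, estimate the error of the output to within $\epsilon/4$ by sampling, and stop when the estimate is at most $3\epsilon/4$. Give the $i$th stage failure probability $\delta2^{-i}$, for $i\ge1$.

The procedure stops no later than the first $T$ with $\operatorname{opt}_T\le\epsilon/4$, and its output has error at most $\epsilon$. Proposition 1 extends this bound to all $p_\lambda$. ∎

### Proof of Theorem 2

**Part (1).** Averaging over one random letter gives the following map on $\operatorname{End}(\mathcal V)$:

$$\Phi(X)=\frac X2+\frac1{2m}\sum_{j=1}^mR_jXR_j=\frac1m\sum_{j=1}^m\big(P_jXP_j+(I-P_j)X(I-P_j)\big).$$

This is an average of orthogonal projections for the Hilbert–Schmidt inner product, and $\langle X,X-\Phi(X)\rangle=\frac1m\sum_j\|[P_j,X]\|_2^2$. So $\Phi$ fixes $\mathcal Z$ and has spectrum in $[0,1-\Delta]$ on $\mathcal Z^\perp$.

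Let $v_x=|\lambda,q_\lambda\rangle\in\mathcal V$ be the vector of class $x$. These vectors are orthonormal. Hence the projection of $v_xv_{x'}^\dagger$ onto $\mathcal Z$ is $\Pi_\lambda/d_x$ if $x=x'$, and is zero otherwise.

Let $\Gamma_x$ be the $p\times d_x$ matrix with rows $\sqrt{d_x/p}\,(g_kv_x)^{\mathsf T}$, so that $\sigma_x=\Gamma_x\Gamma_x^\dagger/d_x$. Put $\Gamma=[\Gamma_1\cdots\Gamma_M]$. The $(x,x')$ block of $\Gamma^\dagger\Gamma$ is the complex conjugate of

$$\frac{\sqrt{d_xd_{x'}}}p\sum_{k=1}^pg_kv_xv_{x'}^\dagger g_k^\dagger .$$

The summands are independent, have Hilbert–Schmidt norm $1$, and have mean $\Phi^T(v_xv_{x'}^\dagger)$. Adding squared bias and variance over all blocks gives

$$\mathbb E\,\|\Gamma^\dagger\Gamma-I\|_2^2\le D^2\big(e^{-2\Delta T}+1/p\big)\le\epsilon\delta .$$

By Markov's inequality, $\|\Gamma^\dagger\Gamma-I\|\le\sqrt\epsilon$ with probability at least $1-\delta$. On this event, the polar factor $\bar\Gamma=[\bar\Gamma_1\cdots\bar\Gamma_M]$ is an isometry with $\|\Gamma-\bar\Gamma\|\le\sqrt\epsilon$. The operators $E_x=\bar\Gamma_x\bar\Gamma_x^\dagger$ are mutually orthogonal projectors, and

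$$1-\operatorname{Tr}(E_x\sigma_x)=\frac1{d_x}\big\|(I-E_x)(\Gamma_x-\bar\Gamma_x)\big\|_2^2\le\epsilon .$$

Add $I-\sum_xE_x$ to $E_1$, and let $W_x$ be $E_x$ with a zero row appended. This $W$ has error at most $\epsilon$.

**Part (2).** Write $E_x=W_x^\dagger W_x$ and $Y=\frac12\sum_x(\sigma_xE_x+E_x\sigma_x)$, so that $\operatorname{Tr}Y=-M\ell(W)$. If the operators $E_y^*$ come from a global minimizer, then

$$\sum_y\operatorname{Tr}\big[E_y^*(\sigma_y-Y)\big]=M(\ell(W)-\ell_*),\qquad\sum_y\operatorname{Tr}E_y^*=p .$$

So there are a label $y$ and a unit vector $z$ with $z^\dagger(\sigma_y-Y)z\ge M(\ell(W)-\ell_*)/p$.

Since $W_y$ has $p+1$ rows and $p$ columns, some unit vector $w$ has $w^\dagger W_y=0$. The direction $Z=|y\rangle\otimes wz^\dagger$ has $\|Z\|_2=1$ and $W^\dagger Z=0$, so it is tangent. At the point $\operatorname{Retr}_W(tZ)$, the operator $E_x$ becomes

$$C_t\big(E_x+t^2\,\mathbf 1_{x=y}\,zz^\dagger\big)C_t,\qquad C_t=(I+t^2zz^\dagger)^{-1/2}.$$

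Expanding in $t$,

$$\ell(\operatorname{Retr}_W(tZ))=\ell(W)-\frac{t^2}M\,z^\dagger(\sigma_y-Y)z+O(t^4).$$

This proves the claim. The argument applies to (1) with any density matrices in place of the $\sigma_x$.

**Part (3).** We use the following case of Theorem 3.4 of Criscitiello & Boumal (2019).

> Let $f\ge f_0$ be a smooth function on a Riemannian manifold with a retraction. Suppose the second and third derivatives of all pullbacks $f\circ\operatorname{Retr}_W$ are bounded by $c$ on tangent balls of radius $1/2$. Let $0<\kappa\le c/4$ satisfy $\kappa^{3/2}\le3\sqrt c\,(f(W^{(0)})-f_0)$. Then with probability at least $1-\delta$, perturbed Riemannian gradient descent started at $W^{(0)}$ visits a point whose pullback Hessian is $\succeq-\sqrt{c\kappa}\,I$, within $\tilde O(c(f(W^{(0)})-f_0)/\kappa^2)$ gradient evaluations. The hidden factors are polylogarithmic in the dimension, $1/\kappa$ and $1/\delta$.

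By tomography of the $p$-dimensional word register, obtain density matrices with $\|\hat\sigma_x-\sigma_x\|_1\le\epsilon/4$. Let $f$ be the loss (1) computed from them, so that $|f-\ell|\le\epsilon/4$ everywhere.

The function $f$ is quadratic. Its Euclidean Hessian has norm at most $2$, as does its Euclidean gradient at any isometry. Moreover,

$$\operatorname{Retr}_W(Z)=(W+Z)\sum_{k\ge0}\binom{-1/2}k(Z^\dagger Z)^k ,$$

where $\|W\|=1$ and the coefficients have modulus at most $1$. On $\|Z\|_2\le1/2$, the first three derivatives of this series are bounded by absolute constants. So the derivative hypothesis holds with an absolute constant $c\ge4$.

Take $f_0=-2$ and $\kappa=\epsilon^2/(cp^2)$, which meet the remaining conditions. By Part (2) applied to $f$, some visited point has $f-\min f\le\epsilon/2$. The iterate with the smallest value of $f$ therefore has $\ell\le\ell_*+\epsilon$. Allotting failure probability $\delta/2$ each to tomography and descent completes the proof. ∎

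### Proof of Proposition 2

The map $\Phi$ preserves each block $\Pi_\lambda\operatorname{End}(\mathcal V)\Pi_\mu$ and commutes with taking adjoints. So a minimizer $X$ in the definition of $\Delta$ can be chosen either in one off-diagonal block, or Hermitian and traceless in one diagonal block. It satisfies

$$\|X\|\ge N^{-1/2},\qquad\|[R_j,X]\|\le2\sqrt{m\Delta}.$$

In the off-diagonal case, let $v,v'$ be its top left and right singular vectors. In the diagonal case, let $v,v'=(e_+\pm e_-)/\sqrt2$, where $e_\pm$ are unit eigenvectors for its largest and smallest eigenvalues. In both cases $v$ and $v'$ are orthonormal, each lies in one sector, and $|\langle v|X|v'\rangle|\ge\|X\|/2$. They therefore occur in a common Schur basis.

Run a network on $v$ and $v'$ in the representation $\mathcal V$, and track $\langle\psi_t|X|\psi_t'\rangle$. Ancilla unitaries do not change this quantity, and each application of $S$ changes it by at most $2\sqrt{m\Delta}$.

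Let $\Psi,\Psi'$ be the final states, and let $E$ project onto the label of $v$. If the error is at most $1/64$, then

$$|\langle\Psi|X|\Psi'\rangle|\le\|X\|\big(\|E\Psi'\|+\|(I-E)\Psi\|\big)\le\|X\|/4 .$$

Hence $2T\sqrt{m\Delta}\ge\|X\|/4\ge1/(4\sqrt N)$. ∎

### Proof of Theorem 3

*The clock construction.* Let $G_1,\dots,G_J$ be gates, each acting on at most three of $w$ work qubits. Pad with idle qubits so that $w\ge J+1$. Add clock qubits $0,\dots,J$, giving $L=w+J+1$. We use three kinds of $5$-local projectors:

- $C_t=|1\rangle\langle1|$ on clock qubit $t$, for $0\le t\le J$;
- for $1\le t\le J$, the projector $K_t$ onto the vectors $|10\rangle|\varphi\rangle+|01\rangle G_t|\varphi\rangle$, where the first factor is on clock qubits $t-1,t$;
- *checks* $C_t\otimes|1\rangle\langle1|_i$, for selected times $t$ and work qubits $i$.

The operator $\sum_tC_t$ is central in $\mathcal A$, so its eigenspace with eigenvalue $1$ is a sum of entire sectors. Write $|t\rangle$ for the clock states of this eigenspace.

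Change basis by the unitary $\sum_t|t\rangle\langle t|\otimes G_t\cdots G_1$, which fixes all states at clock time $0$. Then $C_t$ becomes $|t\rangle\langle t|$, and $K_t$ becomes the projector onto $|t-1\rangle+|t\rangle$. Both act trivially on the work qubits, and together they generate all clock matrices. On this eigenspace the algebra is therefore

$$\operatorname{End}(\mathbb C^{J+1})\otimes\mathcal B,\tag{4}$$

where $\mathcal B$ is the unital algebra generated by the projectors $(G_t\cdots G_1)^\dagger|1\rangle\langle1|_i(G_t\cdots G_1)$ of the checks.

*The instance.* Take a circuit $G$ with inputs $(b_1,b_2,z)$, used only as controls, and with scratch qubits initialized to zero. If $b_1=1$, its output is $b_2$ with certainty. If $b_1=0$, its output is $\mathcal L(z)$ except with probability $2^{-2n-1}$. Such a circuit is obtained by amplifying a circuit for $\mathcal L$ and appending two doubly controlled NOT gates.

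Use a single check, on the output qubit at time $J$. Then $\mathcal B$ is spanned by $O_\lambda=G^\dagger|\lambda\rangle\langle\lambda|_{\rm out}G$ for $\lambda\in\{0,1\}$. Let $\mathcal H'$ be the eigenspace above. By (4), it has two sectors $\mathbb C^{J+1}\otimes\operatorname{ran}O_\lambda$, each of dimension $J+1$ and multiplicity $2^{w-1}\ge2^{L/2-1}$. The gap bound is Lemma 4 in Appendix B.

The training states have clock time $0$, input $(1,\lambda,0^n)$ and zero scratch. They lie exactly in sector $\lambda$, with $q_\lambda$ equal to clock time $0$.

The test state for $z$ has clock time $0$, input $(0,0,z)$ and zero scratch. It is within $2^{-n}$ of its normalized projection under $O_{\mathcal L(z)}$. The $O_\lambda$ preserve the value of $(b_1,b_2,z)$. So these projections and the training states are mutually orthogonal, and they extend to a single Schur basis. Classifying the test state therefore decides whether $z\in\mathcal L$.

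A quantum classifier with error $\epsilon$ on Schur basis states has error at most $\epsilon+2^{-n}$ on the test states. Finally, the generators and the dataset depend only on $n$ and are efficiently computable. A classical learner and classifier would thus put $\mathcal L$ in $\mathsf{BPP}$. A polynomial-size classical classifier, supplied as advice, would put $\mathcal L$ in $\mathsf{BPP/poly}=\mathsf{P/poly}$. ∎

### Proof of Theorem 4

Use the clock construction. The work qubits hold a formula $\varphi$ on $n$ variables, of a fixed polynomial length, together with an $n$-qubit assignment and scratch space. The circuit has two stages:

1. Apply Hadamards to the assignment, reversibly compute whether it is $0^n$, and check that flag. Then undo this stage.
2. Reversibly evaluate $\varphi$ on the assignment, and check the result.

Both generators of $\mathcal B$ preserve the subspace with $\varphi$ fixed and scratch zero. On it they act as $|+^n\rangle\langle+^n|$ and $\sum_{z:\varphi(z)=1}|z\rangle\langle z|$.

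Consider the $\mathcal B$-module generated by $|\varphi\rangle|+^n\rangle|0\rangle$. If $\varphi$ is unsatisfiable, it is one-dimensional, and the two generators act as $1$ and $0$. If $\varphi$ has exactly one solution, it is two-dimensional. In an orthonormal basis beginning with $|+^n\rangle$, the generators then project onto $(1,0)$ and $(2^{-n/2},\sqrt{1-2^{-n}})$. In each case the module is irreducible, and its matrices do not depend on $\varphi$.

By (4) and Schur's lemma, the states $|0\rangle_{\rm clock}|\varphi\rangle|+^n\rangle|0\rangle$ of each type share one pair $(\lambda,q_\lambda)$. Distinct formulas give orthogonal multiplicity vectors. Let $\mathcal H'$ consist of these two sectors, of dimensions $J+1$ and $2(J+1)$.

Train on one known formula of each type. The learned circuit then distinguishes unsatisfiable formulas from uniquely satisfiable ones. This promise problem is $\mathsf{NP}$-hard under randomized reductions (Valiant & Vazirani, 1986), so $\mathsf{NP}\subseteq\mathsf{BQP}$. ∎

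## B Details on the Gap Bounds

For $X\in\operatorname{End}(\mathcal V)$, put $\eta=\max_j\|[P_j,X]\|_2$. If every $X$ is within Hilbert–Schmidt distance $C\eta$ of $\mathcal Z$, then by definition

$$\Delta\ge\frac1{mC^2}.\tag{5}$$

We also use that $\|[P,X]\|_2^2=\|PX(I-P)\|_2^2+\|(I-P)XP\|_2^2\le\|X\|_2^2$ for any projector $P$.

**Lemma 4.** *The system of Theorem 3 has $\Delta=\Omega(J^{-5})$.*

*Proof.* Here $\mathcal V=\mathbb C^{J+1}\otimes\mathbb C^2$ and $m=2J+2$. Let $X'=\sum_t|t\rangle\langle t|\otimes X_t$ be the clock-diagonal part of $X$. Since $\sum_t\|[C_t,X]\|_2^2=2\|X-X'\|_2^2$, we have $\|X-X'\|_2\le\sqrt{J+1}\,\eta$. So the commutator of $X'$ with each generator has norm at most $\eta'=(1+\sqrt{J+1})\eta$.

The commutator with $K_t$ gives $\|X_t-X_{t-1}\|_2\le\sqrt2\,\eta'$. The commutator with the check shows that $X_J$ is within $\eta'$ of its diagonal part $X_*$. Therefore

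$$\|X'-I\otimes X_*\|_2\le\sqrt{J+1}\,(1+\sqrt2J)\,\eta' .$$

As $I\otimes X_*\in\mathcal Z$, we may take $C=O(J^2)$ in (5). ∎

### Proof of Theorem 5

We use standard facts about the Temperley–Lieb algebra (Ridout & Saint-Aubin, 2014; Moudgalya & Motrunich, 2022). The generators satisfy $P_iP_{i\pm1}P_i=d^{-2}P_i$, and nonadjacent generators commute. For $d\ge2$, the Krylov subspaces are the pairwise inequivalent irreducible link-pattern modules $\mathcal V_{L,k}$ with $k$ arcs. The module $\mathcal V_{L,0}$ is one-dimensional and is annihilated by every $P_i$. For $k\ge1$, the space $P_1\mathcal V_{L,k}$ is spanned by the patterns with an arc on sites $1,2$. Deleting that arc identifies it with $\mathcal V_{L-2,k-1}$ as a module for $P_3,\dots,P_{L-1}$. This identification can be taken to be unitary, since equivalent $*$-representations are unitarily equivalent.

Let $C(L,K)$ be the best constant in (5) for $\mathcal V=\bigoplus_{k\le\min(K,L/2)}\mathcal V_{L,k}$. It is zero if $K=0$ or $L\le1$, because $\mathcal V$ is then one-dimensional. In all other cases we show that

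$$C(L,K)\le L^3\big(C'+2dL\big),\qquad C':=C(L-2,K-1).\tag{6}$$

*Step 1: the first bond.* For $i\ge3$ we have $[P_i,P_1XP_1]=P_1[P_i,X]P_1$. By the definition of $C'$, we can therefore subtract an element of $\mathcal Z$ from $X$ so that $\|P_1XP_1\|_2\le C'\eta$. This does not change any commutator. It follows that $\|XP_1\|_2\le(C'+1)\eta$.

*Step 2: the other bonds.* Put $B=P_i+P_{i+1}-I$. By Jordan's lemma on pairs of projectors and the relations above, the spectrum of $B$ lies in $\{-1,\pm1/d\}$. Also $BP_i=P_{i+1}B$ and $BP_{i+1}=P_iB$, so $B^2$ commutes with $P_i$. Hence the unitary $\Omega=\operatorname{sgn}B$ satisfies $\Omega P_i\Omega=P_{i+1}$.

The sign function is $d$-Lipschitz on the spectrum of $B$. Comparing entries in an eigenbasis of $B$ gives $\|[\Omega,X]\|_2\le d\|[B,X]\|_2\le2d\eta$. Therefore

$$\|XP_{i+1}\|_2=\|X\Omega P_i\|_2\le\|XP_i\|_2+2d\eta .$$

So $\|XP_i\|_2\le(C'+2dL)\eta$ for every $i$. For $H=\sum_iP_i$, this gives $\|XH\|_2\le L(C'+2dL)\eta$.

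*Step 3: inverting $H$.* The kernel of $H$ on $\mathcal V$ is $\mathcal V_{L,0}$. The gap above it is known from the ferromagnetic XXZ chain (Koma & Nachtergaele, 1997), and the bound we need has a short proof. For a vector $v$, put $a_i=\|P_iv\|$. We have $\|P_iP_{i+1}\|\le1/d$, and products of commuting projectors are positive semidefinite. Thus

$$\langle v|H^2|v\rangle\ge\sum_{i=1}^{L-1}a_i^2-\frac2d\sum_{i=1}^{L-2}a_ia_{i+1}\ge\Big(1-\cos\frac\pi L\Big)\sum_ia_i^2\ge\frac2{L^2}\langle v|H|v\rangle .$$

Every nonzero eigenvalue of $H$ is therefore at least $2/L^2$, and

$$\|X(I-\Pi_0)\|_2\le\tfrac12L^3(C'+2dL)\eta .$$

The same argument applied to $X^\dagger$ bounds $\|(I-\Pi_0)X\|_2$. Since $\Pi_0$ has rank one, $\Pi_0X\Pi_0\in\mathcal Z$. The identity

$$X-\Pi_0X\Pi_0=X(I-\Pi_0)+(I-\Pi_0)X\Pi_0$$

now proves (6).

Iterating (6) gives $C(L,K)\le2dL\sum_{j=1}^KL^{3j}\le4dL^{3K+1}$. With $m=L-1$, inequality (5) yields $\Delta\ge1/(16d^2L^{6K+3})$. The learning guarantees follow from Theorem 2 and Corollary 1. ∎
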